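# Convex subsets of smoothed rank constraints and the limits of nuclear norm reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi and Pan replace a rank constraint by a smoothed one, treat it on the positive semidefinite cone by weighted trace constraints, and ask for other convex relaxations. We determine how much any other convex set can gain over reweighting, for rank approximations comparable to the capped nuclear norm. On the positive semidefinite cone, their nonincreasing weights lose at most a factor 2 in the rank budget. For general matrices we construct a semidefinite representable set on which reweighting does much worse, and we prove matching upper bounds. Let $\mathcal N(r,K)$ be the worst-case number of weighted nuclear norm balls of smoothed rank at most $Kr$ needed to cover a convex set of smoothed rank at most $r$, over all matrix sizes. As $r\to\infty$, the least $K$ for which one ball suffices has order $\log r/\log\log r$. If $K\to\infty$ and $K=o(\log r/\log\log r)$, then $\mathcal N(r,K)=\exp(r^{2+o(1)})$.

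**Key Words:** rank approximation; convex relaxation; weighted nuclear norm; covering number; Hilbert transform

## 1 Introduction

Given a probability density $\rho$ on $\mathbb R_+$ and a parameter $\varepsilon>0$, put $\phi(t):=\int_0^t\rho(u)\,du$ and consider the set

$$\mathcal F(r):=\{X\in\mathbb R^{m\times n}:\ \Xi(X)\le r\},\qquad \Xi(X):=\sum_i\phi\big(\sigma_i(X)/\varepsilon\big).\tag{1}$$

Bi and Pan [1] use $\mathcal F(r)$ in place of the set of matrices of rank at most $r$. This set is still nonconvex. On the positive semidefinite (PSD) cone they therefore solve convex subproblems with a constraint on $\langle w(X^k),X\rangle$, where $X^k$ is the current iterate and $w(t)=\phi(t/\varepsilon)/t$. For general matrices, the counterpart of such a constraint is a *weighted nuclear norm ball*

$$\mathcal B=\{X:\ \|W_1(X-X_0)W_2\|_*\le1\},\qquad W_1\succeq0,\quad W_2\succeq0,\tag{2}$$

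which we simply call a *ball*. Two-sided weights of this kind underlie the log-det heuristic [3] and the reweighted nuclear norm method [10].

The conclusion of [1] asks for other convex relaxations that exploit the structure of $\phi$. How much could they gain? One may use any convex set on which $\Xi$ stays small, so we compare the balls with all such sets. Let $\mathcal N(r,K)$ be the least number such that, for all $m$ and $n$, every convex subset of $\mathcal F(r)$ can be covered by that many balls, each contained in $\mathcal F(Kr)$. Thus $\mathcal N(r,K)=1$ means that a single reweighted subproblem with budget $Kr$ does at least as well as any given convex subproblem with budget $r$, for all objective functions at once.

The closest optimality result for reweighting that we know is due to Kümmerle, Masak and Stöger [7]. They identify the tightest quadratic majorant of a smoothed nuclear norm within the family of power-mean weights. For the exact rank, a lemma of Flanders [4] shows that a linear space of real matrices of rank at most $r$ vanishes after $r$ rows and $r$ columns are deleted in suitable bases. For diagonal matrices, our question is related to Nikishin's theorem [11], which yields a weak $L_1$ bound off a small exceptional set. Summing such a bound costs a factor $\log r$. Pisier and Ricard [12] proved a noncommutative factorization theorem for maps defined on a Hilbert space. We are not aware of earlier estimates for $\mathcal N(r,K)$.

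In this paper we assume that $\phi(t)$ is within constant factors of $\min(t,1)$. For a constant $C$ depending only on these factors, and for $r,K\ge C$, we prove

$$\begin{aligned}
\log\mathcal N(r,K)&\ge (r/K^{CK})^2&&\text{if } r\ge K^{CK},\\
\log\mathcal N(r,K)&\le C\,r^{2+C/K}\log r,\\
\mathcal N(r,K)&=1&&\text{if } K\ge C\log r/\log\log r .
\end{aligned}\tag{3}$$

Hence reweighting can be improved by a factor of order $\log r/\log\log r$ in the budget, and by no more. The lower bound comes from an explicit set of symmetric matrices of order $O(Kr)$, built from a matrix-valued discrete Hilbert transform. On the PSD cone, by contrast, the nonincreasing weights of [1] are optimal up to a factor 2. These results describe the geometry of the subproblems. They do not bound the number of iterations of a method that adapts its weights to one objective function, and our constants are large.

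Throughout, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the spectral, Frobenius and nuclear norms, and $\mathbb S^n_+$ is the PSD cone. Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are in nonincreasing order. A *projection* is a real orthogonal projection matrix, and its *corank* is the dimension of its kernel. Logarithms are natural.

## 2 Smoothed rank and weighted nuclear norm balls

The class of balls is invariant under scaling. Hence $\mathcal N(r,K)$ does not depend on $\varepsilon$, and we take $\varepsilon=1$.

**Assumption (A):** there are constants $0<c_1\le1\le c_2$ with $c_1\min(t,1)\le\phi(t)\le c_2\min(t,1)$ for all $t\ge0$.

This holds for every bounded nonincreasing density. In particular, it holds for the functions $t/(t+1)$, $t/(t^p+1)^{1/p}$ and $1-e^{-t}$ of [1, Examples 2.1, 2.3 and 2.4]. It excludes $t^p/(t^p+1)$ with $p>1$.

We begin with the PSD case, which follows by the argument of Kiefer and Wolfowitz [6] for optimal designs. It covers the weights $\Psi_1$ (with $p=1$) and $\Psi_2$ of [1], with the constraint written as an inequality.

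**Proposition 2.1** *Suppose that $w(t)=\phi(t)/t$ extends to a continuous nonincreasing function on $\mathbb R_+$. Then every nonempty compact convex set $\mathcal C\subseteq\mathcal F(r)\cap\mathbb S^n_+$ contains a matrix $A$ such that*

$$\mathcal C\subseteq\{X\succeq0:\ \langle w(A),X\rangle\le r\}\subseteq\mathcal F(2r).$$

**Proof.** Let $A$ maximize $\sum_i\int_0^{\lambda_i(X)}w(t)\,dt$ over $\mathcal C$. The gradient at $A$ is $w(A)$, so $\langle w(A),X\rangle\le\langle w(A),A\rangle=\Xi(A)\le r$ for all $X\in\mathcal C$.

For the second inclusion, the cases $x\le a$ and $x>a$ show that $\phi(x)\le\phi(a)+w(a)x$. The numbers $w(\lambda_i(A))$ are nondecreasing in $i$. By the trace inequality, for $X\succeq0$,

$$\Xi(X)\le\Xi(A)+\sum_i w(\lambda_i(A))\lambda_i(X)\le r+\langle w(A),X\rangle.\qquad\square$$

For general matrices we work with the capped nuclear norm. Let $\operatorname{rank}_\tau(X)$ be the number of singular values of a real or complex matrix $X$ that exceed $\tau$. Put

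$$\chi(X):=\sum_i\min(\sigma_i(X),1)=\int_0^1\operatorname{rank}_\tau(X)\,d\tau,\qquad \mathcal G(r):=\{X\in\mathbb R^{m\times n}:\chi(X)\le r\}.$$

Assumption (A) gives

$$\mathcal G(r/c_2)\subseteq\mathcal F(r)\subseteq\mathcal G(r/c_1).\tag{4}$$

Since $\operatorname{rank}_\tau(X)=\min\{\operatorname{rank}Y:\|X-Y\|\le\tau\}$, we also have

$$\chi(X+Y)\le\operatorname{rank}(X)+\chi(Y),\qquad \chi\Big(\sum_j z_jX_j\Big)\le\sum_j\chi(X_j)\quad\text{if }\sum_j|z_j|\le1.\tag{5}$$

The next lemma reduces arbitrary weights to projections.

**Lemma 2.1** *The following statements hold.*

**(a)** *If $P,Q$ are projections of corank at most $\ell$ and $M>0$, then $\{X:\|PXQ\|_*\le M\}$ is a ball contained in $\mathcal G(2\ell+M)$.*

**(b)** *If a ball $\mathcal B$ lies in $\mathcal G(R)$ with $R\ge1$, then there are projections $P,Q$ of corank at most $3R$ such that $\|PXQ\|_*\le4R$ for all $X\in\mathcal B$.*

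**Proof.** (a) This follows from (5), since $X-PXQ$ has rank at most $2\ell$.

(b) Write $\mathcal B$ as in (2) and put $k=\lfloor2R\rfloor+1$. If $k>\min(m,n)$, take the zero projection on the smaller side and the identity on the other.

Otherwise, let $a_1\le a_2\le\cdots$ and $b_1\le b_2\le\cdots$ be the eigenvalues of $W_1$ and $W_2$, with orthonormal eigenvectors $u_i$ and $v_i$. If $\|W_1ZW_2\|_*\le1$, then $X_0\pm Z\in\mathcal B$, and (5) gives $\chi(Z)\le2R$. The matrix $Z=\sum_{i\le k}u_iv_i^T$ has $\chi(Z)=k>2R$. Therefore

$$1<\sum_{i\le k}a_ib_i\le ka_kb_k.$$

Let $P_1$ and $Q$ project onto the spans of $\{u_i\}_{i\ge k}$ and $\{v_i\}_{i\ge k}$. Then $\|P_1(X-X_0)Q\|_*\le1/(a_kb_k)\le k$ on $\mathcal B$.

Obtain $P$ by adding to $\ker P_1$ the left singular vectors of $X_0$ with singular values above 1. Since $\chi(X_0)\le R$, there are at most $R$ of them, and $\|PX_0\|_*\le R$. Thus $\|PXQ\|_*\le k+R\le4R$ on $\mathcal B$. $\square$

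## 3 A convex set that is hard to cover

Fix integers $L\ge4$ and $q\ge1$, and put $p=Lq$ and $n=Lp$. For $A_1,\dots,A_L\in\mathbb S^p_+$, write

$$H(u):=\sum_{j=1}^L\frac{A_j}{u-j}.$$

Our example is the following set of block diagonal matrices of order $n$:

$$\mathcal H:=\Big\{\operatorname{Diag}\big(H(1+\tfrac12),\dots,H(L+\tfrac12)\big):\ A_j\succeq0,\ \sum_j\operatorname{tr}A_j\le1\Big\}.\tag{6}$$

It is convex and compact, and linear optimization over it is a semidefinite program.

We first show that a large multiple of $\mathcal H$ has small smoothed rank. Part (a) below is a discrete form of the weak type inequality for the operator-valued Hilbert transform (see [13]). We prove it through the matrix version of Boole's identity [2], using the standard Birman–Schwinger counting argument.

**Lemma 3.1** *The following statements hold.*

**(a)** *$\operatorname{rank}_\tau(X)\le4/\tau$ for all $X\in\mathcal H$ and $\tau>0$.*

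**(b)** *If $x\ge15$, $n\le xr$ and $s=r/(8\log x)$, then $s\mathcal H\subseteq\mathcal G(r)$.*

**Proof.** (a) Let $Z\in\mathbb R^{n\times p}$ be obtained by stacking the matrices $A_j^{1/2}$, and let $J=\operatorname{Diag}(1,\dots,L)\otimes I_p$. Then $H(u)=Z^T(uI-J)^{-1}Z$. For noninteger $u$, let $\nu(u)$ count the eigenvalues of $H(u)$ above $\tau$. Count the negative eigenvalues of

$$\begin{bmatrix}uI-J&Z\\Z^T&\tau I\end{bmatrix}$$

by each of its two Schur complements. This gives

$$\nu(u)=\#\{k:\lambda_k(J+ZZ^T/\tau)>u\}-\#\{k:\lambda_k(J)>u\}.$$

Hence $\int_{\mathbb R}\nu(u)\,du=\operatorname{tr}(ZZ^T)/\tau\le1/\tau$.

Between consecutive integers, $H$ is nonincreasing in the PSD order. So $\nu(u)\ge\nu(i+\frac12)$ on $(i,i+\frac12)$, and therefore $\sum_i\nu(i+\frac12)\le2/\tau$. The same argument applied to $-H(-u)=\sum_jA_j/(u+j)$ bounds the number of eigenvalues below $-\tau$.

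(b) By part (a), every $X\in\mathcal H$ satisfies

$$\chi(sX)\le\int_0^1\min\Big(xr,\frac{4s}{\tau}\Big)d\tau=\frac{r}{2\log x}\big(1+\log(2x\log x)\big)\le r,$$

where the last step uses $2e\log x\le x$ for $x\ge15$. $\square$

Next we show that a fixed pair of projections works for only a tiny part of $\mathcal H$. We use the following concentration inequality [9, Theorem 5.17]. If $U$ is Haar distributed on $SO(p)$, $p\ge3$, and $\xi$ is $\Lambda$-Lipschitz in the Frobenius norm, then

$$\Pr\{\xi(U)\ge\mathbb E\,\xi(U)+t\}\le\exp\Big(-\frac{(p-2)t^2}{24\Lambda^2}\Big)\qquad\forall t>0.\tag{7}$$

Let $E_1,\dots,E_L$ be coordinate projections of rank $q$ with sum $I_p$. Denote by $X_U\in\mathcal H$ the matrix given by $A_j=UE_jU^T/p$.

**Lemma 3.2** *If $P,Q$ are projections of corank at most $n/24$, then*

$$\Pr\{\|PX_UQ\|_*\le\tfrac12\log L\}\le\exp(-q^2/30000).$$

**Proof.** Put $P'=I-P$, $Q'=I-Q$ and $R=P'+Q'$. For a symmetric matrix $X$ with $S=\operatorname{sign}(X)$,

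$$\|PXQ\|_*\ge\operatorname{tr}(SPXQ)=\|X\|_*-\langle|X|,R\rangle+\operatorname{tr}(SP'XQ').$$

The last term has absolute value at most $\|P'|X|^{1/2}\|_F\,\||X|^{1/2}Q'\|_F\le\frac12\langle|X|,R\rangle$. Consequently,

$$\|PXQ\|_*\ge\|X\|_*-\tfrac32\langle|X|,R\rangle.\tag{8}$$

The $i$th diagonal block of $|X_U|$ is $UM_iU^T$, where

$$M_i=\frac1p\sum_{j=1}^L\frac{E_j}{|i-j+\frac12|}.$$

Let $h_k=\sum_{j=1}^k(j-\frac12)^{-1}$, so that $h_L\ge\max(2,\log L)$. Then

$$\operatorname{tr}M_i=\frac{h_i+h_{L-i}}L\in\Big[\frac{h_L}L,\frac{2h_L}L\Big],\qquad\|M_i\|_F\le\frac2{\sqrt p}.$$

In particular, $\|X_U\|_*\ge h_L$.

Let $R_i$ be the diagonal blocks of $R$, and put $\xi(U):=\langle|X_U|,R\rangle=\sum_i\langle UM_iU^T,R_i\rangle$. Since $\operatorname{tr}R\le n/12$,

$$\mathbb E\,\xi(U)=\frac1p\sum_i\operatorname{tr}M_i\,\operatorname{tr}R_i\le\frac{2h_L}n\operatorname{tr}R\le\frac{h_L}6.$$

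Moreover, $\|R_i\|\le2$ and $\|UM_iU^T-VM_iV^T\|_*\le2\|M_i\|_F\|U-V\|_F$. Hence $\xi$ is Lipschitz with constant $8L/\sqrt p$.

If $\|PX_UQ\|_*\le\frac12\log L$, then (8) forces $\xi(U)\ge h_L/3\ge\mathbb E\,\xi(U)+\frac13$. By (7), this has probability at most $\exp(-p(p-2)/(13824L^2))$. Since $p(p-2)\ge L^2q^2/2$, the result follows. $\square$

**Theorem 3.1** *Under Assumption (A), there is a constant $C=C(c_1,c_2)$ with the following property. For $K\ge3$ and $r\ge K^{CK}$, some multiple of a set (6), of order $n\le73Kr/c_1$, lies in $\mathcal F(r)$ and cannot be covered by fewer than*

$$\exp\big((r/K^{CK})^2\big)$$

*balls contained in $\mathcal F(Kr)$.*

**Proof.** Put $r'=r/c_2$, $K'=Kc_2/c_1$ and $L=\lceil(73K')^{64K'}\rceil$. Choose $C$ so that $c_2L^2\le K^{CK}$ for all $K\ge3$. Then $r'\ge L^2$. Take

$$q=\lceil72K'r'/L^2\rceil,\qquad s=\frac{r'}{8\log(73K')}.$$

We have $72K'r'\le n=L^2q\le73K'r'$. Lemma 3.1(b) and (4) give $s\mathcal H\subseteq\mathcal G(r')\subseteq\mathcal F(r)$.

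Let $\mathcal B$ be a ball in $\mathcal F(Kr)\subseteq\mathcal G(K'r')$. Lemma 2.1(b) provides projections $P,Q$ of corank at most $3K'r'\le n/24$ such that

$$sX_U\in\mathcal B\quad\Longrightarrow\quad\|PX_UQ\|_*\le\frac{4K'r'}s=32K'\log(73K')\le\tfrac12\log L.$$

By Lemma 3.2, $\mathcal B$ contains $sX_U$ with probability at most $\exp(-q^2/30000)$. A cover of $s\mathcal H$ therefore has at least $\exp(q^2/30000)$ members. Finally, $K'\ge3$ gives $q^2/30000\ge(r'/L^2)^2\ge(r/K^{CK})^2$. $\square$

**Remark 3.1** The proof uses only the conclusion of Lemma 2.1(b). It therefore applies also to the sets $\{X:\|X\|_*-\langle UV^T,X\rangle\le Kr\}$, where $U,V$ have $k\le Kr$ orthonormal columns. These arise from linearizing a Ky Fan norm, as in the majorized penalty approach [5]. Indeed,

$$\|X\|_*-\langle UV^T,X\rangle\ge\|(I-UU^T)X(I-VV^T)\|_*.$$

**Remark 3.2** The rotation $U$ is what produces the exponent $r^2$. All diagonal matrices of order $n$ in $\mathcal G(r)$ are covered by at most $2^n$ balls in $\mathcal G(3r)$, one for each choice of the entries of modulus above 1.

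## 4 Upper bounds for arbitrary convex sets

As in Proposition 2.1, we obtain the weights from a maximizer of a logarithmic potential. Outside the PSD cone we replace the first-order condition by an average over complex perturbations. Complex convexity also plays a role in [12].

For a complex matrix $A$, put $\Theta(A):=\log\det(I+A^*A)$. Below, $\mathbb E_z$ denotes the mean over the unit circle. The two-sided weighting in the next lemma is of the geometric-mean type used in [8].

**Lemma 4.1** *Let $A,B\in\mathbb C^{m\times n}$ and $D=(I+AA^*)^{-1/2}B(I+A^*A)^{-1/2}$. Then*

$$\mathbb E_z\,\Theta(A+zB)\ge\Theta(A)+\Theta(D).$$

**Proof.** Put $S=(I+A^*A)^{-1/2}$, $T=(I+AA^*)^{-1/2}$ and $Y=SA^*BS$. We have

$$\begin{bmatrix}S&SA^*\\-TA&T\end{bmatrix}\begin{bmatrix}I\\A+zB\end{bmatrix}S=\begin{bmatrix}I+zY\\zD\end{bmatrix},$$

and the first factor is unitary. Hence, for $|z|=1$,

$$\Theta(A+zB)-\Theta(A)=\log\det\big[(I+zY)^*(I+zY)+D^*D\big].$$

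By the Cauchy–Binet formula, the right side is the logarithm of a sum of squared moduli of polynomials in $z$. It is thus subharmonic on $\mathbb C$. Its mean over the circle is at least its value at $0$, which is $\Theta(D)$. $\square$

We need a version that ignores small singular values. Define

$$g(s):=\max\Big(0,\log\frac{1+s^2}2\Big),\qquad G_\tau(A):=\sum_i g\big(\sigma_i(A)/\tau\big).$$

**Lemma 4.2** *Let $A,B\in\mathbb C^{m\times n}$, and let $P,Q$ be projections with $\|PA\|\le\tau$ and $\|AQ\|\le\tau$. Then*

$$\mathbb E_z\,G_\tau(A+zB)\ge G_\tau(A)+G_\tau(PBQ/2).$$

**Proof.** By scaling we may take $\tau=1$. Let the $k$ columns of $V_1$ and the $l$ columns of $V_2$ be the right singular vectors of $A$ and of $PBQ/2$, respectively, with singular values above 1. The case $k+l=0$ is trivial. We have $QV_2=V_2$ and

$$\Theta(AV_1)=G_1(A)+k\log2,\qquad\Theta(PBV_2/2)=G_1(PBQ/2)+l\log2.\tag{9}$$

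Let the columns of $V$ be an orthonormal basis of the sum of the ranges of $V_1$ and $V_2$. There are at most $k+l$ of them. Since $\sigma_i(ZV)\le\sigma_i(Z)$, every $Z$ satisfies $G_1(Z)\ge\Theta(ZV)-(k+l)\log2$. Apply Lemma 4.1 to $A'=AV$ and $BV$, with corresponding matrix $D$. This gives

$$\mathbb E_z\,G_1(A+zB)\ge\Theta(A')+\Theta(D)-(k+l)\log2.\tag{10}$$

Here $\Theta(A')\ge\Theta(AV_1)$. Furthermore,

$$PBV_2=\big[P(I+A'A'^*)^{1/2}\big]\,D\,\big[(I+A'^*A')^{1/2}V^*V_2\big].$$

The squared norms of the two brackets are at most $1+\|PA\|^2\le2$ and $1+\|AV_2\|^2\le2$. Thus $\sigma_i(D)\ge\sigma_i(PBV_2/2)$, and so $\Theta(D)\ge\Theta(PBV_2/2)$. Combining this with (9) and (10) proves the result. $\square$

We apply Lemma 4.2 at all thresholds $\tau\in[1/\beta,1]$ simultaneously. This bounds a whole range of singular values by a single multiple of $r$, and it accounts for the saving of $\log\log r$ in (3).

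**Proposition 4.1** *Let $r\ge1$, $\beta\ge2$, and let $\mathcal C\subseteq\mathcal G(r)$ be convex. There are projections $P,Q$ of corank at most $3\beta r$ such that, for all $X\in\mathcal C$,*

$$\|PXQ\|\le128r,\qquad\|PXQ\|_*\le M_\beta:=65r\Big(1+\frac{\log(128r)}{\log\beta}\Big).\tag{11}$$

**Proof.** The admissible pairs $(P,Q)$ form a compact set, and (11) is a closed condition for each $X$. By the finite intersection property, we may assume that $\mathcal C$ is a nonempty polytope.

Let $\omega=e^{2\pi\mathrm i/3}$, and let $\mathcal D$ be the convex hull of $\mathcal C\cup\omega\mathcal C\cup\omega^2\mathcal C$. The triangle with vertices $1,\omega,\omega^2$ has inradius $\frac12$. Hence $zX/2\in\mathcal D$ whenever $X\in\mathcal C$ and $|z|=1$. Let $A$ maximize

$$G(Z):=\int_{1/\beta}^1G_\tau(Z)\,d\tau$$

over $\mathcal D$. Write $A=\sum_{j=0}^2\alpha_j\omega^jX_j$, with $X_j\in\mathcal C$ and convex weights $\alpha_j$. By (5), $\chi(A)\le3r$.

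Each $X_j$ has at most $\beta r$ singular values above $1/\beta$. Let $\ker P$ and $\ker Q$ be spanned by the corresponding left and right singular vectors of all three matrices. Then $\|PA\|\le1/\beta$ and $\|AQ\|\le1/\beta$.

Fix $X\in\mathcal C$ and $0<t\le\frac14$, and put $Y=PXQ$. Since $(1-t)A+tzX/2\in\mathcal D$, maximality and Lemma 4.2 give

$$G(A)\ge G((1-t)A)+G(tY/4).$$

The difference $g(s)-g((1-t)s)$ vanishes for $s\le1$ and never exceeds $-2\log(1-t)\le8t/3$. Therefore

$$G(tY/4)\le\tfrac83t\,\chi(A)\le8rt.$$

On the other hand, $g(s)\ge2$ for $s\ge4$, so $G_\tau(tY/4)\ge2\operatorname{rank}_{16\tau/t}(Y)$. With $T=16/t$, a change of variables yields

$$\int_{T/\beta}^T\operatorname{rank}_u(Y)\,du\le64r\tag{12}$$

for all $T\ge64$. For $1\le T\le64$ the integral is at most $T\chi(Y)\le Tr$. Thus (12) holds for all $T\ge1$.

If $\|Y\|\ge1$, taking $T=\|Y\|$ gives $\|Y\|/2\le64r$. This proves the first bound. For the second, write $\|Y\|_*=\int_0^{128r}\operatorname{rank}_u(Y)\,du$. The interval $[0,1]$ contributes at most $r$. The rest is covered by $\lceil\log(128r)/\log\beta\rceil$ intervals $[\beta^{j-1},\beta^j]$, each of which contributes at most $64r$ by (12). $\square$

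**Remark 4.1** For a prescribed corank $\ell\ge6r$, the nuclear norm bound in (11) has order $r\log\ell/\log(\ell/r)$. This order is sharp for every such $\ell$. Apply Lemmas 3.1(b) and 3.2 with $q=1$, $L=\lceil\sqrt{24\ell}\rceil$ and $x=48\ell/r$. They give a convex subset of $\mathcal G(r)$ on which every pair of projections of corank at most $\ell$ satisfies

$$\max_X\|PXQ\|_*\ge\frac{r\log(24\ell)}{32\log(48\ell/r)}.$$

**Theorem 4.1** *Under Assumption (A), there is a constant $C=C(c_1,c_2)$ such that the following statements hold for $r,K\ge C$.*

**(a)** *If $K\ge C\log r/\log\log r$, then $\mathcal N(r,K)=1$.*

**(b)** *$\log\mathcal N(r,K)\le C\,r^{2+C/K}\log r$.*

**Proof.** By (4), after replacing $(r,K)$ by $(r/c_1,Kc_1/c_2)$, it suffices to cover a convex set $\mathcal C\subseteq\mathcal G(r)$ by balls in $\mathcal G(Kr)$.

(a) Apply Proposition 4.1 with $\beta=\sqrt{\log r}$. By Lemma 2.1(a), $\mathcal C$ lies in a ball contained in $\mathcal G(6\beta r+M_\beta)$, and $6\beta r+M_\beta=O(r\log r/\log\log r)$.

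(b) First apply Proposition 4.1 with $\beta=2$. This gives $P_0,Q_0$ of corank at most $6r$ such that $Y=P_0XQ_0$ satisfies $\|Y\|\le128r$ for all $X\in\mathcal C$. Apply it again to the convex set $P_0\mathcal CQ_0\subseteq\mathcal G(r)$, now with $\beta=2(128r)^{130/K}$. This gives $P,Q$ of corank at most $3\beta r$ with $\|PYQ\|_*\le M_\beta$. These coranks may be too large for one ball, so we discretize the part of $Y$ that they remove.

Split the singular value decomposition of $Y$ at the level 1. We obtain $Y=UV^T+Z$, where $U,V$ have $\lfloor r\rfloor$ columns, $\|U\|_F=\|V\|_F\le12r$ and $\|Z\|_*\le r$. Then

$$Y=PYQ+(Z-PZQ)+\big[(I-P)U\big]V^T+PU\big[(I-Q)V\big]^T.\tag{13}$$

As $X$ varies, each bracketed matrix stays in a fixed Euclidean ball of radius $12r$ and dimension at most $3\beta r^2$. By the usual volume estimate, such a ball has a $\frac1{12}$-net with at most $(289r)^{3\beta r^2}$ points. Let $\widehat U,\widehat V$ be net points within distance $\frac1{12}$ of the two brackets. Define projections by

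$$\ker\widehat P=\ker P_0+\operatorname{range}\widehat U,\qquad\ker\widehat Q=\ker Q_0+\operatorname{range}\widehat V.$$

They have corank at most $7r$ and depend only on the net points. From (13),

$$\|\widehat PX\widehat Q\|_*=\|\widehat PY\widehat Q\|_*\le M_\beta+2r+r+r.$$

By Lemma 2.1(a), the ball defined by this inequality lies in $\mathcal G(18r+M_\beta)$. For $K\ge166$ we have $18r+M_\beta\le(83+K/2)r\le Kr$. These balls cover $\mathcal C$, and the logarithm of their number is at most $6\beta r^2\log(289r)$. This proves the bound. $\square$

**Corollary 4.1** *Under Assumption (A), the following statements hold as $r\to\infty$.*

**(a)** *$\inf\{K:\mathcal N(r,K)=1\}$ lies between two positive constant multiples of $\log r/\log\log r$.*

**(b)** *If $K\to\infty$ and $K=o(\log r/\log\log r)$, then $\mathcal N(r,K)=\exp(r^{2+o(1)})$.*

**Proof.** (a) Let $C$ be as in Theorem 3.1 and take $K=\log r/(C\log\log r)$. For large $r$ we have $K^{CK}\le r$, and hence $\mathcal N(r,K)>1$. Since $\mathcal N$ is nonincreasing in $K$, the claim follows from Theorem 4.1(a).

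(b) Here $K^{CK}=r^{o(1)}$ and $r^{C/K}=r^{o(1)}$ for every fixed $C$. Apply Theorems 3.1 and 4.1(b). $\square$

## 5 Conclusion

We have compared reweighting with all convex subsets of a smoothed rank constraint, for approximations comparable to the capped nuclear norm. On the PSD cone, the nonincreasing weights of Bi and Pan lose at most a factor 2 in the budget. For general matrices, the worst-case loss has exact order $\log r/\log\log r$. If the allowed loss tends to infinity but is of smaller order, covering one convex set takes $\exp(r^{2+o(1)})$ weighted nuclear norm balls in the worst case.

Three questions remain open:

- For a fixed large $K$, our bounds place $\log\mathcal N(r,K)$ between constant multiples of $r^2$ and $r^{2+C/K}\log r$. What is its exact order?
- What is the corresponding law for approximations such as $t^p/(t^p+1)$ with $p>1$, which violate Assumption (A)?
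- Can sets such as (6) be chosen adaptively so that they improve a practical method?
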